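# Optimal Bidirectional Compression for Distributed Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on many machines is often limited by communication, and a standard remedy is to compress the messages of both the workers and the master. In the convergence theorem of Horváth et al. for this setting, the two compression variances multiply each other, the gradient noise, and the dissimilarity of the workers. We give a method whose bound is never worse, up to an absolute constant, and which also improves on the best later bounds. It needs *no assumption on the local functions beyond differentiability*: arbitrary heterogeneity costs only a factor $\log(1+n)$ in the communication of each of the $n$ workers. We then prove a *matching lower bound in bits*, valid for all randomized protocols and all encoders. For heterogeneous problems in high dimension, this determines the complexity of finding a stationary point up to absolute constants, in all parameters simultaneously.

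## 1 Introduction

In data-parallel training, $n$ workers connected to a master solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the differentiable function $f_i$ is the loss on the data of worker $i$. We assume that $f$ is $L$-smooth and that $f(x^0)-\inf f\le\Delta$. Worker $i$ can draw unbiased stochastic gradients of $f_i$ with variance at most $\sigma_i^2$, and $\sigma^2:=\frac1n\sum_i\sigma_i^2$. The goal is a point with $\|\nabla f\|^2\le\varepsilon$, where $\varepsilon\le L\Delta$.

Heterogeneity is described by constants $\zeta\in[0,\infty]$ and $L_+\in[L,\infty]$ such that, for all $x,y$,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2,\qquad \frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2 .$$

An infinite value means that the condition is not imposed. We use the dimensionless quantities

$$N:=\frac{L\Delta}{\varepsilon},\qquad S:=\frac{\sigma^2}{n\varepsilon},\qquad z^2:=\frac{\max\{\zeta^2,\varepsilon\}}{n\varepsilon},\qquad \rho:=\frac{L_+}{L\sqrt n}.$$

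Logarithms are natural, and $O,\Omega,\Theta$ hide absolute constants only.

**Bidirectional Compression.** A random map $\mathcal C$ belongs to $\mathbb B(\omega)$ if $\mathrm E\,\mathcal C(x)=x$ and $\mathrm E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for all $x$. In one *round*, each worker may draw one stochastic gradient and send one vector through $\mathcal C_{W_i}\in\mathbb B(\omega_W)$. The master may then broadcast one vector through $\mathcal C_M\in\mathbb B(\omega_M)$. All calls use independent randomness.

Horváth et al. (2022) introduced natural compression $\mathcal C_{\rm nat}\in\mathbb B(1/8)$. Their main convergence theorem (their Section 4) allows $L_+=\infty$ and shows that compressed SGD reaches $\mathrm E\|\nabla f\|^2\le\varepsilon$ in

$$O\Big(N(1+\omega_M)\big(1+(1+\omega_W)S+\omega_Wz^2\big)\Big)\tag{2}$$

rounds. This is the theorem we improve.

**Later Upper Bounds.** Gruntkowska et al. (2023) made the dependence on $\omega_M$ additive. NEOLITHIC (Huang et al., 2022; He et al., 2023) removes $\omega_W$ from the noise term, at the price of a term $\omega_WN$ that does not decrease with $n$. For identical data, mini-batching reduces $\omega_WS$ to $\sqrt{\omega_WS}$ (Tyurin et al., 2024; Tyurin, 2025). For smooth $f_i$ and exact gradients, MARINA (Gorbunov et al., 2021) pays only $\omega_W/\sqrt n$. The closest result we know for stochastic heterogeneous problems is M4 (Begunov and Tyurin, 2026). Table 1 collects these rates.

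**Lower Bounds.** The nonconvex lower bounds of Huang et al. (2022), Gruntkowska et al. (2024) and Tyurin (2025) concern zero-respecting algorithms that must use a random sparsifier. They leave open whether another encoding of the same length could do much better. Lower bounds in bits are known for convex and estimation problems (Braverman et al., 2016; Alistarh and Korhonen, 2021; see also Kim, 2026). We know of none that captures the $N$ sequential steps of nonconvex optimization.

**Summary of Contributions.**

- **No assumption on heterogeneity.** Our method converges when $\zeta=L_+=\infty$. For $\omega_W\ge1$, the term $\omega_Wz^2$ in (2) becomes $\omega_W\log(1+\min\{z^2,n\})$ (Theorem 3).
- **Faster rates for smooth local functions.** We replace the term $(\omega_W^2S)^{1/3}$ of M4 by $\sqrt{\omega_WS}$. We also multiply the term $\omega_W/\sqrt n$ of MARINA and M4 by $\min\{1,z\}$.
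- **Optimality in bits.** Every term of our bound, including the logarithm, is necessary for arbitrary protocols (Theorem 4). In particular, the $1/\sqrt n$ saving of MARINA cannot be improved in general, even when each $f_i$ is $L$-smooth.

| Method | Rounds divided by $N$ |
|---|---|
| *Only $f$ is smooth* | |
| Horváth et al. (2022) | $\omega_M(1+\omega_WS+\omega_Wz^2)$ |
| Gruntkowska et al. (2023) | $\omega_M+\omega_WS+\omega_Wz^2$ |
| Batch QSGD (Tyurin, 2025), $\zeta=0$ | $\omega_M+S+\sqrt{\omega_WS}+\omega_W/n$ |
| **New** | $\omega_M+S+\sqrt{\omega_WS}+\omega_W\log(1+\min\{z^2,n\})$ |
| *Every $f_i$ is $L$-smooth* | |
| NEOLITHIC | $\omega_M+S+\omega_W$, up to logarithms |
| MARINA, $\sigma=0$, free downlink | $1+\omega_W/\sqrt n$ |
| M4 | $\omega_M+S+(\omega_W^2S)^{1/3}+\omega_W/\sqrt n$ |
| **New** | $\omega_M+S+\sqrt{\omega_WS}+\omega_W\min\{1,z\}/\sqrt n$ |

**Table 1:** Rates for $\omega_W,\omega_M\ge1$, without constants or one-time initialization costs. Time complexities are converted to rounds. M4 is shown for the worst-case value $L_A=L$ of its structural parameter.

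## 2 Amplified Compression

Spending several rounds on one vector reduces its variance. We use the multi-step compression of Huang et al. (2022), made unbiased as in He et al. (2023).

**Definition (Amplification).** Let $\mathcal C\in\mathbb B(\omega)$ and $q:=\omega/(1+\omega)$. Put $y_0=0$ and $y_{j+1}=y_j+\mathcal C(x-y_j)/(1+\omega)$. Then $\mathcal C^{[R]}(x):=y_R/(1-q^R)$.

Sending $\mathcal C^{[R]}(x)$ takes $R$ rounds. We need its variance in a form that is accurate for both small and large $R$.

**Theorem 1.** *$\mathcal C^{[R]}\in\mathbb B(\omega^{[R]})$, where $1+1/\omega^{[R]}=(1+1/\omega)^R$. In particular, $\omega^{[R]}\le\omega/R$.*

So $\log(1+1/\omega)$ adds up over rounds. It plays the role of bits per coordinate, as in the uncertainty principle of Safaryan et al. (2022). For $\omega=0$ we read it as $\infty$.

Finite encodings also incur a small absolute error. We therefore write $\mathcal C\in\mathbb B(\omega,\phi)$ if $\mathcal C$ is unbiased and $\mathrm E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2+\phi$.

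## 3 Wrap-Around Aggregation

Compression noise scales with the workers' vectors, which may be huge even when their average is small. But if the average is known to be small, the leading digits must cancel and need not be sent.

This principle is due to Körner and Marton (1979); see Krithivasan and Pradhan (2009) for real vectors. In learning, modular arithmetic has been used for secure aggregation after a random rotation (Bonawitz et al., 2019) and for exchanging nearby models (Lu and De Sa, 2020). We place it in front of an arbitrary unbiased compressor.

Let $[\cdot]_Q$ denote coordinatewise reduction modulo $Q$ into $[-Q/2,Q/2)$.

**Definition (Wrap-around aggregation).** Given $r\ge0$ and $\Gamma>0$, put $Q^2:=12r^2\sqrt{\Gamma/n}/d$. Let $U$ be a fresh Haar-distributed orthogonal matrix shared by all nodes. Worker $i$, holding $\delta_i$, sends $\mathcal C_i([U\delta_i]_{nQ})$. The master outputs

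$$\mathcal W:=U^\top\Big[\frac1n\sum_i\mathcal C_i\big([U\delta_i]_{nQ}\big)\Big]_Q .$$

If $r=0$, it outputs $0$.

**Theorem 2.** *Let $\mathcal C_i\in\mathbb B(1/\Gamma,\phi)$ be independent, let $\delta_1,\dots,\delta_n$ be any random vectors with average $\bar\delta$, and let $y$ be a fixed vector with $\|y\|\le r$. Then*

$$\mathrm E\|\mathcal W-y\|^2\le63r^2\sqrt{n/\Gamma}+9\,\mathrm E\|\bar\delta-y\|^2+9\phi .$$

The norms of the $\delta_i$ do not appear. A constant relative error needs $\Gamma=O(n)$, which costs $O((1+\omega)\log(1+n))$ rounds by Theorem 1.

## 4 Distributed SGD

Our method (Algorithm 1 in Appendix B.1) is SGD with step size $1/(4L)$. At most steps, the workers send the change of their gradients between $x^k$ and an earlier iterate $x^{k^-}$. The index $k^-$ is obtained by clearing the lowest nonzero binary digit of $k$.

The average change has norm at most $L\|x^k-x^{k^-}\|$, and every node knows this number. Theorem 2 therefore applies however irregular the $f_i$ are. Differences over long intervals are rare, so we can afford to estimate them accurately.

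Recursive gradient differences appear in SPIDER (Fang et al., 2018) and MARINA. Arora et al. (2023) arrange them on a binary tree for private optimization.

Define

$$H:=\min\{z^2,\ \rho z,\ \rho,\ n\},\qquad H_0:=\min\{z^2,\ n\}.$$

**Theorem 3.** *Let $\mathcal C_{W_i}\in\mathbb B(\omega_W)$ and $\mathcal C_M\in\mathbb B(\omega_M)$. Algorithm 1 returns $\hat x$ with $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$ after*

$$O\left(N\big(1+\omega_M+S+\sqrt{\omega_WS}\big)+\frac{N\log(1+H)+\log(1+H_0)}{\log(1+1/\omega_W)}\right)\tag{3}$$

*rounds.*

We note three consequences.

First, (3) is never worse than (2). Indeed, $H\le H_0\le z^2$, so by Bernoulli's inequality the fraction in (3) is at most $2N\max\{1,\omega_Wz^2\}$. Also $\sqrt{\omega_WS}\le1+\omega_WS$.

Second, take $\mathcal C_{\rm nat}$ in both directions and $L_+=\infty$. Then (2) is $O(N(1+S+z^2))$, whereas (3) is

$$O\big(N(1+S+\log(1+\min\{z^2,n\}))\big).$$

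With exact gradients, the order drops from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, uniformly in $\zeta$.

Third, let $L_+=L$, $\omega_W\ge1$ and $\varepsilon\le\zeta^2\le n\varepsilon$. The term involving $H$ is then of order $\omega_WL\Delta\zeta/(n\varepsilon^{3/2})$. Inside this range it beats both the term $\omega_WN/\sqrt n$ of MARINA and the term $\omega_WNz^2$ of compressed SGD.

## 5 Optimality

We now count bits and drop all restrictions on the form of the method.

**Definition (Protocol).** In each round, every worker draws one stochastic gradient at a point of its choice and sends $b_W\ge1$ bits to the master. The master then sends $b_M\ge1$ bits to each worker, possibly different ones to different workers. Queries, messages and the master's final output $\hat x$ are arbitrary measurable functions of the node's own history and of shared randomness.

Let $T^\star$ be the least number of rounds in which some protocol achieves $\|\nabla f(\hat x)\|^2\le\varepsilon$ with probability at least $2/3$ on every instance of (1) with the given parameters.

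**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Suppose that $n\ge2$, $N\ge C_0$, $\zeta^2\ge C_0\varepsilon$ and $d\ge C_0(N+n)\log(dnN(1+S))$. Then*

$$T^\star=\Theta\left(N\Big(1+\frac d{b_M}+S+\sqrt{\frac{dS}{b_W}}\Big)+\frac d{b_W}\Big(N\log(1+H)+\log(1+H_0)\Big)\right).\tag{4}$$

*The lower bound holds even if each $f_i$ is $L_+$-smooth and satisfies $\|\nabla f_i-\nabla f\|\le\zeta$.*

This is (3) under the correspondence $\log(1+1/\omega)=b/d$. For example, let $\sigma=0$ and $\zeta=\infty$. The necessary and sufficient totals per worker are:

- $\Theta(dN)$ bits received;
- $\Theta(dN/\sqrt n+d\log n)$ bits sent, if all $f_i$ are $L$-smooth;
- $\Theta(dN\log n)$ bits sent, if only $f$ is smooth.

Some condition on $\zeta$ is needed, since for $\zeta^2\ll\varepsilon$ a single worker can solve the problem alone.

Like Carmon et al. (2020) and Arjevani et al. (2023), we force the method to discover hidden directions one after another. Like Peng et al. (2026), who study the query complexity of finite sums, we spread each secret weakly over many components.

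Counting bits requires two further ingredients. The first is a hard function on which progress requires locating a vector of dimension $\Omega(d)$ to a small *relative* error, which is much more than having a constant inner product with it. The second is an information bound for interactive summation, which shows that the logarithmic cost of wrap-around aggregation is necessary (Lemma 12).

## 6 Conclusions and Future Work

We have improved the convergence theorem for bidirectionally compressed SGD to a bound that no encoder or protocol can beat on heterogeneous high-dimensional problems. We leave open the bit complexity for nearly identical data and in low dimension.

# Appendix

## A Details and Proofs for Sections 2 and 3

### A.1 Proof of Theorem 1

Let $e_j=x-y_j$, so that $e_{j+1}=e_j-\mathcal C(e_j)/(1+\omega)$. Then $\mathrm E[e_{j+1}\mid e_j]=qe_j$ and

$$\mathrm E[\|e_{j+1}\|^2\mid e_j]\le\Big(1-\frac2{1+\omega}+\frac1{1+\omega}\Big)\|e_j\|^2=q\|e_j\|^2 .$$

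Thus $y_R$ has mean $(1-q^R)x$ and variance at most $(q^R-q^{2R})\|x\|^2$. After rescaling, the variance parameter is $q^R/(1-q^R)=\omega^{[R]}$. Bernoulli's inequality gives $\omega^{[R]}\le\omega/R$. ∎

### A.2 Proof of Theorem 2

Assume $r>0$. The average of the vectors $[U\delta_i]_{nQ}$ is congruent to $U\bar\delta$ modulo $Q$. Hence $U\mathcal W=[Uy+\xi]_Q$, where $\xi$ is the sum of $U(\bar\delta-y)$ and the averaged compression error.

The compression errors are conditionally independent and centered, and their inputs have squared norm at most $dn^2Q^2/4$. Therefore

$$\mathrm E\|\xi\|^2\le\mathrm E\|\bar\delta-y\|^2+\frac{ndQ^2}{4\Gamma}+\phi=\mathrm E\|\bar\delta-y\|^2+3r^2\sqrt{n/\Gamma}+\phi .$$

For real $a,b$, put $e=|[a+b]_Q-a|$. There are three cases.

- If $|a|>Q/4$, then $e\le Q/2+|a|\le3|a|\le12a^2/Q$.
- If $|a|\le Q/4$ and $|b|<Q/4$, then $e=|b|$.
- If $|a|\le Q/4\le|b|$, then $e\le3Q/4\le3|b|$.

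So $e^2\le9b^2+144a^4/Q^2$ always. Sum over the coordinates and use $\mathrm E(Uy)_c^4\le3r^4/d^2$. The fourth moments contribute at most $432r^4/(dQ^2)=36r^2\sqrt{n/\Gamma}$. Adding $9\,\mathrm E\|\xi\|^2$ gives the claim. ∎

## B Details and Proofs for Section 4

### B.1 Algorithm

Let $P\le K$ be powers of two. A step $k$ divisible by $P$ is an *anchor*. Any other step has *level* $\nu$, where $2^\nu$ is the largest power of two dividing $k$, and *parent* $k^-:=k-2^\nu$.

> **Algorithm 1: Dyadic SGD with bidirectional compression**
>
> For $k=0,\dots,K-1$, with $R$ and the aggregation rule from Appendix B.2:
>
> 1. Worker $i$ averages $R$ fresh stochastic gradients at $x^k$. Unless $k$ is an anchor, it subtracts the average of $R$ fresh stochastic gradients at $x^{k^-}$. Call the result $\delta_i$.
> 2. The master obtains $\hat\delta^k$ either by *plain* aggregation, $\frac1n\sum_i\mathcal C_{W_i}^{[R]}(\delta_i)$, or by wrap-around aggregation with the operators $\mathcal C_{W_i}^{[R]}$.
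> 3. It sets $g^k=\hat\delta^k$ at an anchor, and $g^k=g^{k^-}+\hat\delta^k$ otherwise.
> 4. It broadcasts $\tilde g^k=\mathcal C_M^{[1+\lceil\omega_M\rceil]}(g^k)$. All nodes set $x^{k+1}=x^k-\tilde g^k/(4L)$.
>
> Return $\hat x$ chosen uniformly from $x^0,\dots,x^{K-1}$.

### B.2 Parameters

Let $K$ be the least power of two with $K\ge32N$. Use the first of the following cases that applies.

- **(a)** $H=z^2$. Put $P=1$.
- **(b)** $H=\rho z$, so $\rho\le z\le1$. Let $P$ be the largest power of two not exceeding $\min\{z/\rho,K\}$.
- **(c)** $H=\rho$, so $z\ge1$. Put $P=K$.
- **(d)** $H=n$, so $z^2\ge n$. Put $P=K$.

Let $\nu_*=\max\{0,\log_2(\min\{z,1\}/\rho)\}$ in cases (b) and (c), and $\nu_*=0$ otherwise. An anchor has weight $\alpha=1/4$. A step of level $\nu$ has weight

$$\alpha=\alpha_\nu:=\tfrac1{80}\big(2^{-\nu/4}+2^{-|\nu-\nu_*|/4}\big),\qquad\text{so that}\quad\sum_{\nu\ge0}\alpha_\nu\le\tfrac14 .$$

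| Row | Step | Aggregation | $\Gamma$ |
|---|---|---|---|
| 1 | level $\nu$, cases (b), (c) | plain | $4^\nu\rho^2/\alpha_\nu^2$ |
| 2 | level $\nu$, case (d) | wrap-around, $r=L\Vert x^k-x^{k^-}\Vert$ | $n(63\cdot4^\nu/\alpha_\nu^2)^2$ |
| 3 | anchor, cases (a), (b) | plain | $32z^2$ |
| 4 | anchor, case (c) with $z^2\le n$ | plain | $32(z^2+2N/n)$ |
| 5 | any other anchor | wrap-around, $r=\sqrt{2L\Delta}$ | $n(4032N)^2$ |

A step with weight $\alpha$ and precision $\Gamma$ uses

$$R=1+\left\lceil\frac{72(S+\sqrt{\omega_WS})}{\alpha^2}+\frac{\log(1+\Gamma)}{\log(1+1/\omega_W)}\right\rceil .$$

By Theorem 1, the workers' amplified operators lie in $\mathbb B(\min\{1/\Gamma,\omega_W/R\},\phi)$ and the master's lies in $\mathbb B(1,\phi)$, with $\phi=0$. The convergence proof uses only these memberships. For use in Appendix C.1, we allow any $\phi\le\varepsilon/(10^6K)$.

### B.3 Lemmas Needed for the Proof of Theorem 3

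Let $y^k=\nabla f(x^k)$ at an anchor and $y^k=\nabla f(x^k)-\nabla f(x^{k^-})$ otherwise. Put $e^k=\hat\delta^k-y^k$, and let $\mathrm E_k$ denote expectation given the history before step $k$.

**Lemma 5 (Error of one step).** *At a step of level $\nu$,*
$$\mathrm E_k\|e^k\|^2\le\alpha_\nu^2\big(\varepsilon+4^{-\nu}L^2\|x^k-x^{k^-}\|^2\big).$$
*At an anchor,*
$$\mathrm E_k\|e^k\|^2\le\tfrac1{16}\big(\varepsilon+\|\nabla f(x^k)\|^2/P\big).$$

*Proof.* Given the history, the $\delta_i$ are independent with variances at most $2\sigma_i^2/R$, and $\mathrm E_k\bar\delta=y^k$. Let $V^2=\frac1n\sum_i\|\mathrm E_k\delta_i\|^2$. Plain aggregation gives

$$\mathrm E_k\|e^k\|^2\le\frac{2S\varepsilon}R+\frac{2\omega_WS\varepsilon}{R^2}+\phi+\frac{V^2}{n\Gamma}\le\frac{\alpha^2\varepsilon}2+\frac{V^2}{n\Gamma}.$$

In rows 4 and 5 the only anchor is $k=0$, and smoothness gives $\|\nabla f(x^0)\|^2\le2L\Delta=2N\varepsilon$. Thus $\|y^k\|\le r$ in both wrap-around rows, and Theorem 2 gives

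$$\mathrm E_k\|e^k\|^2\le\frac{18S\varepsilon}R+9\phi+63r^2\sqrt{n/\Gamma}\le\frac{\alpha^2\varepsilon}2+63r^2\sqrt{n/\Gamma}.$$

Both displays use $\phi\le\alpha^2\varepsilon/36$, which holds because $\alpha^2\ge1/(6400K)$. It remains to bound their last terms.

In row 1, $V^2\le n\rho^2L^2\|x^k-x^{k^-}\|^2$. So in rows 1 and 2 the last term is at most $\alpha_\nu^24^{-\nu}L^2\|x^k-x^{k^-}\|^2$.

At an anchor, $V^2\le nz^2\varepsilon+\|\nabla f(x^k)\|^2$. So in rows 4 and 5 the last term is at most $\varepsilon/32$. In row 3 it is at most $\varepsilon/32+\|\nabla f(x^k)\|^2/(32nz^2)$. Since $z,\rho\ge n^{-1/2}$, we have $P\le\max\{1,z/\rho\}\le nz^2$ in that row, which finishes the proof. ∎

Let $\mathcal G,\mathcal V,\mathcal X,\mathcal E$ be the averages over $0\le k<K$ of, respectively,

$$\mathrm E\|\nabla f(x^k)\|^2,\qquad\mathrm E\|g^k\|^2,\qquad\mathrm E\|x^{k+1}-x^k\|^2,\qquad\mathrm E\|g^k-\nabla f(x^k)\|^2 .$$

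They are finite by Lemma 5 and induction.

**Lemma 6 (Accumulated error).** $\mathcal E\le\frac14(\varepsilon+\mathcal G+L^2\mathcal X)$.

*Proof.* Follow the parents from $k$ to an anchor. The error $g^k-\nabla f(x^k)$ is the sum of the $e^j$ along this path, which contains at most one step of each level.

A step $j$ of level $\nu$ lies on exactly $2^\nu$ paths, namely those of $k\in[j,j+2^\nu)$. Moreover,

$$\|x^j-x^{j^-}\|^2\le2^\nu\sum_{l=j^-}^{j-1}\|x^{l+1}-x^l\|^2,$$

and the intervals $[j^-,j)$ of one level are disjoint. Lemma 5 gives

$$\frac{2^\nu}K\sum_{j\text{ of level }\nu}\mathrm E\|e^j\|^2\le\alpha_\nu^2(\varepsilon+L^2\mathcal X).$$

Each anchor lies on $P$ paths, and $\frac PK\sum_{\text{anchors }j}\mathrm E\|e^j\|^2\le\frac1{16}(\varepsilon+\mathcal G)$. By Minkowski's inequality,

$$\sqrt{\mathcal E}\le\Big(\frac14+\sum_\nu\alpha_\nu\Big)\sqrt{\varepsilon+\mathcal G+L^2\mathcal X},$$

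and the factor in parentheses is at most $1/2$. ∎

**Lemma 7 (Number of rounds).** *The number of rounds used by Algorithm 1 is bounded by (3).*

*Proof.* A step takes at most $3R+1+\lceil\omega_M\rceil$ rounds. There are at most $K2^{-\nu}$ steps of level $\nu$, and $\alpha_\nu^{-2}\le6400\cdot2^{\nu/2}$. Hence the sum of $\alpha^{-2}$ over all steps is $O(K)=O(N)$. It remains to prove

$$\sum_{\text{steps}}\log(1+\Gamma)=O\big(N\log(1+H)+\log(1+H_0)\big).$$

Note that $H\ge1/n$, so $N/n\le2N\log(1+H)$.

*Anchors.* Each case is within the required bound:

- In case (a) they contribute $K\log(1+32H)$.
- In case (b) they contribute at most $32z^2(1+2K\rho/z)=32H_0+64KH$, and $H,H_0\le1$.
- Row 4 contributes at most $\log(1+32H_0)+64N/n$.
- Row 5 has $H_0=n$ and contributes $O(\log(1+n)+\log N)$, where $\log N\le\log n+N/n$.

*Other steps.* We show that $\sum_\nu2^{-\nu}\log(1+\Gamma)=O(\log(1+H))$. In case (d), and in case (c) with $\rho>1$, this follows from $H\ge1$ and $\log(1+\Gamma)=O(\log(1+H)+\nu)$.

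Otherwise put $t=\min\{z,1\}=2^{\nu_*}\rho$ and $\mu=\nu-\nu_*$. Then $H=\rho t\le1$ and

$$2^{-\nu}\log(1+\Gamma)\le\frac\rho t\,2^{-\mu}\log\big(1+6400\,t^2\,2^{2\mu+|\mu|/2}\big).$$

For $\mu\le0$ this is at most $6400H2^{\mu/2}$. Levels with $\mu>0$ occur only in case (c), where $t=1$, and there the bound is $O(H2^{-\mu}(1+\mu))$. Both series sum to $O(H)$. ∎

### B.4 Proof of Theorem 3

Given $g^k$ and the history, $\tilde g^k$ has mean $g^k$ and second moment at most $2\|g^k\|^2+\phi$. Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$8L\,\mathrm E[f(x^k)-f(x^{k+1})]\ge\mathrm E\Big[\|\nabla f(x^k)\|^2+\tfrac12\|g^k\|^2-\|g^k-\nabla f(x^k)\|^2\Big]-\tfrac\phi4 .$$

Averaging over $k$ and using $K\ge32N$, we get $\mathcal G+\frac12\mathcal V\le\frac\varepsilon4+\mathcal E+\frac\phi4$. Now insert Lemma 6 and $L^2\mathcal X\le(2\mathcal V+\phi)/16$:

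$$\tfrac34\mathcal G+\tfrac{15}{32}\mathcal V\le\tfrac\varepsilon2+\tfrac\phi2\le\tfrac34\varepsilon .\tag{5}$$

So $\mathrm E\|\nabla f(\hat x)\|^2=\mathcal G\le\varepsilon$. Lemma 7 bounds the number of rounds. ∎

## C Details and Proofs for Section 5

### C.1 Proof of the Upper Bound in Theorem 4

We combine random sparsification with standard dithering (Alistarh et al., 2017).

**Lemma 8.** *For $\omega,\phi>0$ there is an operator in $\mathbb B(\omega,\phi)$ whose output is described, given shared randomness, by $O(1+d\log(1+1/\omega))$ bits and one integer $e$ with $0\le e\le1+\log_2(1+d\|x\|/\sqrt\phi)$.*

*Proof.* Let $q=\min\{d,\lceil2d/\omega\rceil\}$ and $\theta=\min\{\omega,1\}$. Keep a shared uniformly random set of $q$ coordinates, scaled by $d/q$, and call the result $x'$. Let $e\ge0$ be least with $\varrho:=2^e\sqrt\phi\ge\|x'\|$. Round each kept coordinate, without bias, to an adjacent multiple of $\varrho\sqrt{\theta/q}$.

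Rounding adds variance at most $\theta\varrho^2/4\le\theta\|x'\|^2+\phi$. The total variance is therefore at most $((1+\theta)d/q-1)\|x\|^2+\phi\le\omega\|x\|^2+\phi$.

The multipliers form a point of $\mathbb Z^q$ of norm at most $2\sqrt{q/\theta}$. Comparing volumes, there are $(O(1)/\theta)^{q/2}$ such points. ∎

Define $\omega_W$ by $\log(1+1/\omega_W)=b_W/d$, so that $\omega_W\le d/b_W$. Let $\phi=\varepsilon/(10^6K)$. In Algorithm 1, replace the amplified operators by those of Lemma 8, with parameter $\omega_W^{[R]}$ at the workers and $1$ at the master. Inequality (5) remains valid.

Every compressor input has second moment at most $(2nN)^{O(1)}\varepsilon$, for the following reasons.

- By (5), each of $\mathrm E\|g^k\|^2$, $\mathrm E\|\nabla f(x^k)\|^2$ and $L^2\mathrm E\|x^k-x^{k^-}\|^2$ is at most $2K^2\varepsilon$.
- A plain input has second moment at most $n(\mathrm EV^2+2\sigma^2/R)$. Here $\sigma^2/R\le n\varepsilon$, and $V^2$ is bounded as in Lemma 5, with $\rho\le n$ in row 1 and $z^2\le n$ in rows 3 and 4.
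- A wrapped input has squared norm at most $3n^2r^2\sqrt{\Gamma/n}$.

By Markov's inequality and a union bound, with probability $0.99$ all $(n+1)K$ exponents are $O(\log(dnN))$. Reserve that many bits for each exponent, and send an arbitrary message on overflow.

A worker's message then has $O(Rb_W+\log(dnN))$ bits, and the master's has $O(d)$ bits. The assumption on $d$ gives $\log(dnN)=O(d/n)=O(d\log(1+H))$. So the count in Lemma 7 gives (4).

Finally, run the method with $\varepsilon/4$ in place of $\varepsilon$. This changes (4) by a constant factor and gives success probability at least $3/4-0.01$. ∎

### C.2 Information Lemmas

In this subsection, $m$ players hold inputs $X_1,\dots,X_m\in\mathbb R^D$ and write bits on a blackboard in a fixed order. Each bit is a function of the writer's input and the earlier bits. Each player writes at most $B$ bits, and $\Pi$ is the transcript.

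We write $h$ for differential entropy and $\mathrm I$ for mutual information. The vectors $u,\xi,\gamma_1,\dots,\gamma_m$ are independent standard Gaussians in $\mathbb R^D$. Bars denote averages over the players, and variances are per coordinate. Fix $\kappa:=e^{-203}$.

We use two classical inequalities, for random vectors with finite entropies and second moments.

- **Entropy power inequality (EPI).** If $U,V\in\mathbb R^D$ are independent, then $e^{2h(U+V)/D}\ge e^{2h(U)/D}+e^{2h(V)/D}$. By convexity of log-sum-exp, it also holds for conditional entropies of conditionally independent vectors. With the AM–GM inequality, it gives $h(\sqrt m\,\bar X)\ge\frac1m\sum_ih(X_i)$ for independent $X_i$.
- **Geometric Brascamp–Lieb inequality** (Ball, 1989; Barthe, 1998; for the entropy form, Carlen and Cordero-Erausquin, 2009). If linear maps $A_i$ and weights $c_i>0$ satisfy $A_iA_i^\top=\mathbf I$ and $\sum_ic_iA_i^\top A_i=\mathbf I$, then $h(X)\le\sum_ic_ih(A_iX)$.

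For a set $\mathcal I$ of players, define the total correlation

$$\mathrm{TC}(X_{\mathcal I}\mid Z):=\sum_{i\in\mathcal I}h(X_i\mid Z)-h(X_{\mathcal I}\mid Z).$$

It is the expected relative entropy between the conditional joint law and the product of its marginals. The next fact is standard.

**Lemma 9.** *If $Z$ determines the inputs outside $\mathcal I$, then $\mathrm{TC}(X_{\mathcal I}\mid Z,\Pi)\le\mathrm{TC}(X_{\mathcal I}\mid Z)$.*

*Proof.* Condition on $Z$ and the earlier bits. Revealing the next bit $b$ changes TC by $\mathrm I(X_{\mathcal I};b)-\sum_{i\in\mathcal I}\mathrm I(X_i;b)$. If the writer is outside $\mathcal I$, this is zero. If the writer is $i\in\mathcal I$, then $\mathrm I(X_{\mathcal I};b)=\mathrm I(X_i;b)$, so the change is nonpositive. ∎

The next lemma applies the argument of Oohama (1998) to interactive protocols. Related bounds appear in Braverman et al. (2016) and Barnes et al. (2020).

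**Lemma 10.** *Let $a,t>0$, let $\theta\sim\mathcal N(0,a^2\mathbf I)$ be independent of the $\gamma_i$, and let $X_i=\theta+t\sqrt m\,\gamma_i$. Then*

$$\mathrm I(\theta;\Pi)\le\frac{a^2}{t^2}\min\{B,D\},\qquad\mathrm I(\bar X;\Pi)\le\mathrm I(\theta;\Pi)+B .$$

*Proof.* By Lemma 9, the $X_i$ are independent given $(\theta,\Pi)$. Since $\Pi$ has at most $mB$ bits, the EPI gives

$$h(\sqrt m\,\bar X\mid\theta,\Pi)\ge\tfrac1mh(X\mid\theta,\Pi)\ge\tfrac1mh(X\mid\theta)-B=h(\sqrt m\,\bar X\mid\theta)-B .$$

Thus $i_2:=\mathrm I(\bar X;\Pi\mid\theta)\le B$.

Put $i_1=\mathrm I(\theta;\Pi)$ and $c=a^2/(a^2+t^2)$. The Gaussian vector $\theta-c\bar X$ has variance $(1-c)a^2$ and is independent of $X$. Hence $\mathrm I(\bar X;\Pi)=i_1+i_2$, which is the second claim.

The EPI for $\theta=c\bar X+(\theta-c\bar X)$, conditioned on $\Pi$, reads $e^{-2i_1/D}\ge ce^{-2(i_1+i_2)/D}+1-c$. Equivalently,

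$$e^{2i_1/D}\le1+\frac{a^2}{t^2}\big(1-e^{-2i_2/D}\big).$$

So $i_1\le\frac{a^2}{t^2}\min\{i_2,D/2\}$. ∎

**Lemma 11 (EPI for dependent vectors).** *For $X_1,\dots,X_l\in\mathbb R^D$ with finite joint entropy and second moments,*

$$h\Big(\sum_iX_i\Big)\ge\frac1l\sum_ih(X_i)-\mathrm{TC}(X)+\frac D2\log\frac le .$$

*Proof.* This is the entropy form of Ball's slicing argument. The case $l=1$ is trivial, so let $l\ge2$. Put $\Sigma=\sum_iX_i$ and $X^\circ=(X_i-\Sigma/l)_i$. Then $h(X)=h(\Sigma)-\frac D2\log l+h(X^\circ\mid\Sigma)$.

On the subspace $\{\sum_ix_i=0\}$, the maps $A_ix=\sqrt{l/(l-1)}\,x_i$ and the weights $c_i=(l-1)/l$ satisfy the Brascamp–Lieb hypotheses. Therefore

$$h(X^\circ\mid\Sigma)\le\frac{l-1}l\sum_i\Big(h(X_i\mid\Sigma)+\frac D2\log\frac l{l-1}\Big)\le\frac{l-1}l\sum_ih(X_i)+\frac D2 .$$

Substitute $h(X)=\sum_ih(X_i)-\mathrm{TC}(X)$. ∎

**Lemma 12 (Interactive summation).** *Let $0<t\le\sqrt m$, and let the inputs be $v_i=u+t\sqrt m(\gamma_i-\bar\gamma)$, so that $\bar v=u$. If $B\le D\log(1+t^2)/500$, then $\mathrm I(u+\kappa\xi;\Pi)\le4D$.*

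*Proof.* If $t<1$, the inputs have the law of those in Lemma 10 with $a^2=1-t^2$. Hence $\mathrm I(u;\Pi)\le B/t^2\le D$, and data processing gives the claim.

Let $t\ge1$. The $D$ coordinates of $(v_1,\dots,v_m)$ are independent Gaussian vectors with precision matrix

$$\frac1{mt^2}\mathbf I+\frac{1-t^{-2}}{m^2}\mathbf 1\mathbf 1^\top .\tag{6}$$

We find a scale at which the protocol reveals little, and a group of players whose uncertainty at that scale hides $u$.

*Step 1: choice of scale and group.* Let $\Lambda=1+\lfloor\log t/\log(1/\kappa)\rfloor$. Then $\log(1+t^2)\le407\Lambda$, so $B\le D\Lambda$. Put $\mu_k=\kappa^{-2k}/(mt^2)$. For $0\le k<\Lambda$ we have $m^{-2}\le\mu_0\le\mu_k\le m^{-1}$.

Using independent Gaussian noises, let $Y_i^\Lambda$ be $v_i$ plus noise of variance $1/\mu_\Lambda$. For $k<\Lambda$, let $Y_i^k$ be $Y_i^{k+1}$ plus noise of variance $1/\mu_k-1/\mu_{k+1}$. Define

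$$\iota_{ik}:=\mathrm I(Y_i^{k+1};\Pi\mid Y_i^k,v_{-i})=\mathrm I(Y_i^{k+1};\Pi\mid v_{-i})-\mathrm I(Y_i^k;\Pi\mid v_{-i}).$$

Given the other inputs $v_{-i}$, the transcript is determined by the bits of player $i$. Telescoping gives $\sum_{k<\Lambda}\iota_{ik}\le B$. So for some $k<\Lambda$, the average of $\iota_{ik}$ over $i$ is at most $D$.

Fix this $k$. Put $\mu=\mu_k$ and $l=\lfloor m^2\mu\rfloor$, so that $1\le l\le m$ and $\frac12\le l/(m^2\mu)\le1$. Let $\mathcal I$ consist of the $l$ players with the smallest $\iota_{ik}$. Set $X_i=Y_i^{k+1}$ for $i\in\mathcal I$, and $Z=(v_{\mathcal I^c},Y^k_{\mathcal I})$.

*Step 2: the marginal entropies are large.* By (6), $v_i$ has precision at most $2\mu$ given $v_{-i}$, and hence so does $X_i$. Observing $Y_i^k$ adds precision $\mu/(1-\kappa^2)\le2\mu$ about $X_i$. The other players' noises are independent of $(v,X_i,Y_i^k)$. Therefore

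$$h(X_i\mid Z,\Pi)\ge h(X_i\mid v_{-i},Y_i^k,\Pi)\ge\frac D2\log\frac{2\pi e}{4\mu}-\iota_{ik}.$$

*Step 3: the dependence is small.* Given $Z$, each coordinate of $v_{\mathcal I}$ has precision matrix $(\mu+\mu_0)\mathbf I+\frac{1-t^{-2}}{m^2}\mathbf 1\mathbf 1^\top$. Its marginal variances are at most $1/(\mu+\mu_0)$. Computing the determinant gives

$$\mathrm{TC}(v_{\mathcal I}\mid Z)\le\frac D2\log\Big(1+\frac l{m^2\mu}\Big)\le\frac D2\log2 .$$

By Lemma 9, the same bound holds given $(Z,\Pi)$. Given $(v,Z)$, the $X_i$ are independent, and the law of $X_i$ depends only on $(v_i,Y_i^k)$. Data processing therefore gives $\mathrm{TC}(X_{\mathcal I}\mid Z,\Pi)\le\frac D2\log2$.

*Step 4: conclusion.* Let $\tilde u=\frac1m\big(\sum_{i\in\mathcal I}X_i+\sum_{i\notin\mathcal I}v_i\big)$. Lemma 11, applied conditionally, yields

$$h(\tilde u\mid\Pi)\ge h(\tilde u\mid Z,\Pi)\ge\frac D2\log\frac{2\pi e\,l}{8e\,\mu m^2}-D\ge\frac D2\log\frac{2\pi e}{16e}-D .$$

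Also, $\tilde u$ equals $u$ plus Gaussian noise that is independent of $v$ and has variance $l\kappa^2/(m^2\mu)\le\kappa^2$. In particular $h(\tilde u)\le\frac D2\log(4\pi e)$. By data processing,

$$\mathrm I(u+\kappa\xi;\Pi)\le\mathrm I(\tilde u;\Pi)\le\frac D2\log(32e)+D\le4D .\qquad∎$$

**Lemma 13 (Fano's inequality for lists).** *Let $\xi$ be independent of $(u,\Pi)$, and suppose $\mathrm I(u+\kappa\xi;\Pi)\le4D$. If $\mathcal L$ is a list of at most $e^D$ points determined by $\Pi$, then $\Pr(\mathrm{dist}(u,\mathcal L)\le\kappa\sqrt D)\le1/30$.*

*Proof.* Let $E$ be the event $\mathrm{dist}(u+\kappa\xi,\mathcal L)\le3\kappa\sqrt D$. The density of $u+\kappa\xi$ is at most $(2\pi)^{-D/2}$, and a ball of radius $a\sqrt D$ has volume at most $(2\pi ea^2)^{D/2}$. So if $u+\kappa\xi$ and $\Pi$ were independent, $E$ would have probability at most $e^D(3\kappa\sqrt e)^D\le e^{-200D}$.

Data processing gives $200D\Pr(E)\le4D+\log2$, whence $\Pr(E)\le1/40$. The event $\|\xi\|\le2\sqrt D$ has probability at least $3/4$ and is independent of $(u,\Pi)$. Together with the event in the statement it implies $E$, and the claim follows. ∎

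### C.3 The Hard Instance

For a unit vector $a\in\mathbb R^p$, define

$$W_a(y):=\tfrac12\|y\|^2-\varphi\big(2\langle a,y\rangle-\|y\|\big),\qquad\varphi(s):=\int_0^s\min\{2\tau_+,1\}\,d\tau .$$

Outside the open cone $\mathcal K_a:=\{y:2\langle a,y\rangle>\|y\|\}$, we have $\nabla W_a(y)=y$, which does not depend on $a$.

**Lemma 14.** *$W_a$ is $5$-smooth, $W_a\ge-1/4$, and $\|\nabla W_a(y)\|\ge\frac17\mathrm{dist}(y,\{0,a\})$. If $\|y\|\le1$ and $\lambda>0$, then $\|\nabla W_a(y)-\lambda a\|\ge\lambda/6$.*

*Proof.* Let $\hat y=y/\|y\|$ and $g=2a-\hat y$. The gradient $\nabla W_a=y-\varphi'g$ extends continuously to $0$ and is locally Lipschitz elsewhere. In the cone, the Hessian is almost everywhere

$$\mathbf I-\varphi''gg^\top+\varphi'\,(\mathbf I-\hat y\hat y^\top)/\|y\| .$$

There $\|g\|^2\le3$, $0\le\varphi''\le2$ and $0\le\varphi'\le2\|y\|$. So the eigenvalues lie in $[-5,3]$, which proves smoothness.

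Write $y=\tau a+y_\perp$ with $y_\perp\perp a$. The component of $\nabla W_a(y)$ orthogonal to $a$ is $(1+\varphi'/\|y\|)y_\perp$. On the axis, $\nabla W_a(\tau a)=(\tau-\min\{2\tau_+,1\})a$. This coefficient has absolute value $\mathrm{dist}(\tau,\{0,1\})$ and is nonpositive for $\tau\le1$. Therefore

$$\|\nabla W_a(y)\|\ge\max\{\|y_\perp\|,\ \mathrm{dist}(\tau,\{0,1\})-5\|y_\perp\|\},$$

and for $\tau\le1$,

$$\|\nabla W_a(y)-\lambda a\|\ge\max\{\|y_\perp\|,\ \lambda-5\|y_\perp\|\}.$$

These imply the two gradient bounds. Finally, $W_a$ is coercive, and its only critical values are $W_a(0)=0$ and $W_a(a)=-1/4$. ∎

**Construction.** Take $x^0=0$ without loss of generality. Let $m=\lfloor n/2\rfloor$. The instance has three parameters: an integer $1\le J\le N$, a heterogeneity level $0\le t\le\sqrt m$, and a noise level $s\ge0$. Put

$$p=\lfloor d/(2J)\rfloor,\qquad D=d-Jp\ge d/2,\qquad c_0=10^{-3},\qquad r=\kappa c_0,\qquad\lambda=r^2/100 .$$

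Write $x=(y^1,\dots,y^J,w)\in(\mathbb R^p)^J\times\mathbb R^D$. Independently draw uniform unit vectors $a_j\in\mathbb R^p$ and vectors $u_j,\gamma_{ij}\sim\mathcal N(0,c_0^2\mathbf I/D)$ in $\mathbb R^D$, for $j\le J$ and $i\le m$. The *shares* of $u_j$ are $v_{ij}=u_j+t\sqrt m(\gamma_{ij}-\bar\gamma_j)$.

The base function is

$$F_0(x)=\sum_jW_{a_j}(y^j)+\tfrac12\|w\|^2 .$$

Its critical points are the points $x_A$, for $A\subseteq[J]$, which have $y^j=a_j$ for $j\in A$ and all other blocks zero. They are at distance at least $1$ from each other. By Lemma 14, $\|\nabla F_0(x)\|\ge\frac17\min_A\|x-x_A\|$.

Let $\beta$ be a radial bump with a fixed smooth profile and values in $[0,1]$. It equals $1$ for $\|x\|\le1/4$, vanishes for $\|x\|\ge1/2$, and satisfies $\|\nabla\beta\|\le8$. Its Hessian is $O(1)$ in every dimension.

For $A\ne[J]$, let $j(A)$ be the least index not in $A$. For $v=(v_1,\dots,v_J)$, define

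$$\Phi_v(x)=\sum_{A\ne[J]}\beta(x-x_A)\langle v_{j(A)},w\rangle,$$

$$\Psi(x)=\lambda\sum_{A\ne[J]}\beta(x-x_A)\,\beta\Big(\frac{w-u_{j(A)}}r\Big)\langle a_{j(A)},y^{j(A)}\rangle .$$

Near $x_A$, the term $\Phi_u$ pulls $w$ towards $u_{j(A)}$. Only when $w$ arrives there does $\Psi$ reveal $a_{j(A)}$.

Workers $i\le m$ are called *holders*, and the others *testers*. With $v_i=(v_{ij})_j$, their functions are

$$F_i=F_0-\frac nm\Phi_{v_i}\quad(i\le m),\qquad F_i=F_0-\frac n{n-m}\Psi\quad(i>m).$$

The average is $F=F_0-\Phi_u-\Psi$. Testers get exact gradients. A holder's stochastic gradient is computed with $v_{ij}+s\xi_j$ in place of $v_{ij}$, where the $\xi_j\sim\mathcal N(0,c_0^2\mathbf I/D)$ are fresh at each call.

We also use a *linear variant*, in which $J=1$ and $\Phi_v(x)=\langle v_1,w\rangle$.

Call the instance *regular* if all $u_j$ and $\gamma_{ij}$ have norm at most $2c_0$. By Gaussian concentration, this fails with probability at most $(m+1)Je^{-D/2}$.

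**Lemma 15.** *There is an absolute constant $C_1\ge1$ such that every regular instance has the following properties.*

1. *$F$ is $C_1$-smooth and $F(0)-\inf F\le J$. Each $F_i$ is $C_1(1+t\sqrt m)$-smooth, and $C_1$-smooth in the linear variant.*
2. *$\|\nabla F_i-\nabla F\|\le1+t\sqrt m$, and the stochastic gradients are unbiased with variance at most $s^2$.*
3. *If $y^J\notin\mathcal K_{a_J}$, then $\|\nabla F(x)\|\ge\lambda/6$.*

*Proof.* At any point, at most one bump $\beta(x-x_A)$ is nonzero. On its support, $\|w\|\le1/2$ and $\|y^{j(A)}\|\le1/2$. With $j=j(A)$, this gives

$$\|\nabla\Phi_v\|\le5\|v_j\|,\qquad\|\nabla^2\Phi_v\|=O(\|v_j\|),$$

$$\|\nabla\Psi\|\le\lambda(5+4/r)\le0.09r,\qquad\|\nabla^2\Psi\|=O(\lambda/r^2)=O(1).$$

Moreover $F(0)=0$, $|\Phi_u|\le c_0$, $|\Psi|\le\lambda$, $\|v_{ij}\|\le2c_0(1+2t\sqrt m)$, $n/m\le3$ and $n/(n-m)\le2$. Claims 1 and 2 follow. In the linear variant, use instead $\nabla^2\Phi_v=0$ and $\frac12\|w\|^2-\langle u_1,w\rangle\ge-2c_0^2$.

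For claim 3, suppose first that $\|x-x_A\|\ge1/4$ for all $A$. Then $\|\nabla F\|\ge\frac1{28}-10c_0-0.09r>\lambda$.

Otherwise $\|x-x_A\|<1/4$ for some $A$. We have $A\ne[J]$, because the closed ball of radius $1/2$ about $a_J$ lies in $\mathcal K_{a_J}$. Let $j=j(A)$.

- If $\|w-u_j\|\ge r/4$, then $\|\nabla_wF\|=\|w-u_j-\nabla_w\Psi\|\ge0.16r>\lambda$.
- If $\|w-u_j\|<r/4$, then $\nabla_{y^j}F=\nabla W_{a_j}(y^j)-\lambda a_j$, and Lemma 14 applies. ∎

### C.4 Proof of the Lower Bound in Theorem 4

**Lemma 16.** *Under the assumption on $d$ in Theorem 4, suppose that one of the following holds:*

1. *$t=s=0$ and $R=D/b_M$;*
2. *$t=0$, $s>0$ and $R=\max\{s^2/m,\sqrt{Ds^2/(mb_W)}\}$, where $s^2/m\le S$;*
3. *$t>0$, $s=0$ and $R=D\log(1+t^2)/(500b_W)$.*

*Then the output of any protocol with $T\le\frac J2\max\{1,R\}$ rounds satisfies $y^J\in\mathcal K_{a_J}$ with probability at most $1/10$.*

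*Proof.* In all cases $\log(nT+1)=O(\log(dnN(1+S)))$, and $p\ge d/(4N)$. For $C_0$ large enough, this gives

$$nT\le e^{D/4},\qquad(nT+1)Je^{-p/8}\le1/30 .$$

*The staged run.* Run the protocol against modified oracles, starting in stage $1$. In stage $j\le J$, replace $W_{a_l}$ by $\frac12\|\cdot\|^2$ for all $l\ge j$, and keep only the bumps with $A\subseteq[j-1]$. Stage $j$ ends with the first round in which some tester queries a point with $\|w-u_j\|\le r$. After stage $J$, use the true oracles.

Suppose a query in stage $j$ has $y^l\notin\mathcal K_{a_l}$ for all $l\ge j$. Then it lies outside the supports of all deleted bumps, and its modified answer equals its true answer.

Until stage $l$ ends, no answer depends on $a_l$. In particular, the queries of the last round of stage $l$ are still chosen independently of $a_l$. By the standard bound for spherical caps, a vector independent of $a_l$ lies in $\mathcal K_{a_l}$ with probability at most $e^{-p/8}$.

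Treat the output as one more query, and take a union bound. Outside an event of probability $1/30$, the true and staged runs coincide, and the output can have $y^J\in\mathcal K_{a_J}$ only if all $J$ stages have ended.

*Each stage is likely to be long.* Call a stage *short* if it ends after lasting at most $R$ rounds. We claim that stage $j$ is short with probability at most $1/30$. We may assume $R':=\lfloor R\rfloor\ge1$.

Condition on all randomness except $u_j$, its shares, and the oracle noises with index $j$. This fixes the entire history before stage $j$.

Continue the run for $R'$ rounds, or until round $T$, with the stage frozen at $j$ and the term of $\Psi$ with $j(A)=j$ deleted. The testers' queries agree with those of the staged run up to and including the round in which stage $j$ ends. So a short stage requires one of these at most $nT$ queries to have $\|w-u_j\|\le r$. After rescaling by $\sqrt D/c_0$, this is the event in Lemma 13.

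In the frozen run, the testers' oracles do not depend on the remaining randomness. Hence the master and the testers are deterministic functions of the holders' messages. These messages form a blackboard transcript $\Pi$ with $B=R'b_W$. We verify the hypotheses of Lemma 13 in each case.

1. A tester receives at most $R'b_M\le D$ bits. So all its possible queries are known in advance, and the testers' queries lie in a fixed list of size $nT2^D\le e^D$. Apply Lemma 13 with an empty transcript.
2. Give each holder its $R'$ samples $u_j+s\xi_j$ in advance. Their deviations from the sample mean are independent of the sample means and of $u_j$, so we may condition on them. Lemma 10, with $a=1$ and $s^2/(mR')$ in place of $t^2$, gives $\mathrm I(u_j;\Pi)\le\frac{mR'}{s^2}\min\{R'b_W,D\}\le D$.
3. Lemma 12 applies directly.

This proves the claim.

*Conclusion.* A completed stage that is not short lasts at least $\max\{1,R\}$ rounds. So if all $J$ stages end within $T$ rounds, at least $J/2$ of them are short. By Markov's inequality this has probability at most $1/15$. Finally, $1/15+1/30=1/10$. ∎

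**Scaling.** Let $G=12\sqrt\varepsilon/\lambda$, and define

$$f_i(x)=\frac{G^2}\ell F_i\Big(\frac{\ell x}G\Big),\qquad\ell=\frac1{C_1}\min\Big\{L,\frac{L_+}{1+t\sqrt m}\Big\}.$$

In the linear variant, take $\ell=L/C_1$. By Lemma 15, a regular instance satisfies all assumptions of Theorem 4 provided that

$$J\le\ell\Delta/G^2,\qquad G(1+t\sqrt m)\le\zeta,\qquad Gs\le\sigma .\tag{7}$$

On a regular instance, $\|\nabla f\|\ge2\sqrt\varepsilon$ whenever $y^J\notin\mathcal K_{a_J}$. The instance is regular with probability at least $1/2$. So a valid protocol outputs a point with $y^J\in\mathcal K_{a_J}$ with probability at least $1/3$. Lemma 16 therefore gives

$$T^\star>\tfrac J2\max\{1,R\}.$$

Take $C_0$ so large that $\zeta\ge2G$ and $L\Delta/(C_1G^2)\ge1$. For any $t_0\le\sqrt{H_0}$, the choice $t=\lambda t_0/24$ then satisfies $t\le\sqrt m$ and the second condition in (7). We make four choices of parameters.

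*Downlink.* Take $t=s=0$ and $J=\lfloor\ell\Delta/G^2\rfloor=\Theta(N)$. Then $T^\star=\Omega(N(1+d/b_M))$.

*Noise.* If $\sigma>0$, take $t=0$, $s=\sigma/G$ and the same $J$. Then $s^2/m=\Theta(S)$ and $s^2/m\le S$. Hence $T^\star=\Omega(N(S+\sqrt{dS/b_W}))$.

*Initialization.* Take the linear variant with $s=0$ and $t_0=\sqrt{H_0}$. Then $T^\star=\Omega(d\log(1+H_0)/b_W)$.

*Heterogeneity.* Take $s=0$ and $t_0=\min\{\sqrt{H_0},\max\{1,\rho\}\}$, and put $\chi=\min\{1,\rho/t_0\}$. Then $\ell\ge L\chi/(2C_1)$. So $J=\lfloor cN\chi\rfloor$ satisfies (7), where $c=\lambda^2/(288C_1)$. If $J\ge1$, we obtain

$$T^\star=\Omega\Big(\frac d{b_W}N\chi\log(1+t_0^2)\Big).$$

If $J=0$, then $N\chi=O(1)$, and the same bound follows from the initialization bound.

It remains to compare $\chi\log(1+t_0^2)$ with $\log(1+H)$.

- If $t_0\le\rho$, then $\chi=1$, and either $t_0^2=H_0$ or $t_0=\rho\ge1$. In both cases $t_0^2\ge H$.
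- If $t_0>\rho$, then $\rho<1$ and $t_0=\min\{z,1\}$. Hence $\chi\log(1+t_0^2)\ge\rho t_0/2\ge H/2$.

Thus $T^\star=\Omega(dN\log(1+H)/b_W)$. The largest of the four bounds is at least a quarter of their sum, which is the lower bound in (4). ∎

## D Limitations and Extensions

The results are theoretical, and we report no experiments. The constants are not optimized, and those of the lower bound are very poor.

Algorithm 1 needs the problem parameters and stores $O(\log K)$ vectors per node. Wrap-around aggregation needs a shared random rotation. Its proof uses only a fourth-moment bound, so a Hadamard matrix with random signs can replace the Haar matrix when $d$ is a power of two.

Theorem 4 concerns fixed-length messages and access to the $f_i$ through stochastic gradients. It does not exclude faster rates under extra structure, such as mean-square smooth stochastic gradients or the small parameter $L_A$ of Begunov and Tyurin (2026).
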